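\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bd}{\bm{d}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bh}{\bm{h}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Convergence Proof and a Counterexample for the
Reweighted $\ell_1$ Ball Method on the Nonconvex $\ell_p$ Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Wang, Yang and Jiang, which says that
all cluster points of their method IR1B for $\ell_p$-ball constrained
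minimization are first-order optimal. The theorem cannot be proved at full
strength, because it is false: for each $p\in(0,1)$ we construct a smooth,
strongly convex objective on $\R^3$ for which IR1B converges to an interior
point with nonzero gradient. We prove a corrected theorem with one inequality
and one passage to the limit. It gives the claimed conclusion at every cluster
point other than an interior point with a zero component, and at every cluster
point whatsoever after a one-line change of the weights. We also show that,
for the unchanged method, the original statement holds for almost every linear
perturbation of the objective.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} $\ell_p$ ball, iterative
reweighting, global convergence, complementarity, counterexample}

\section{Introduction}

A constraint $\|\bx\|_p^p\le r$ with $p\in(0,1)$ is a common way to ask for a
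sparse solution in signal recovery and statistical learning. The constraint
function is neither convex nor Lipschitz, and it is hard to project onto the
set it defines. Several methods therefore replace this set, at each iteration,
by a weighted $\ell_1$ ball contained in it.

Yang, Wang and Wang~\cite{YWW} did this for the Euclidean projection problem,
with a smoothing parameter driven to zero. Boob, Deng, Lan and
Wang~\cite{BDLW} used convex inner approximations for Lipschitz sparsity
constraints. For a general smooth objective on the $\ell_p$ ball, Wang, Yang
and Jiang~\cite{WYJ} introduced the iteratively reweighted $\ell_1$ ball
algorithm, IR1B. Their main result \cite[Theorem~4.9]{WYJ} asserts first-order
optimality of all primal-dual cluster points. Its proof has three cases, and
two of them are argued by contradiction, comparing the subproblem at a cluster
point with the subproblems at nearby iterates. A similar comparison is used
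in~\cite{WYD} for a method that takes Frank--Wolfe steps in the interior. We
know of no other proof of the theorem, and of no earlier correction.

In this paper we avoid the comparison altogether. The decrease of the objective
in one iteration bounds both the squared step and the product of the multiplier
with the constraint residual. Both therefore tend to zero, and one can take the
limit in the optimality conditions of the subproblem. This settles everything
except the zero components of an interior cluster point, where the weights may
be unbounded. In that remaining case the assertion of~\cite{WYJ} is false.

The tools we use are known. Taking limits in the subproblem conditions is the
usual approach to inner approximation and reweighting methods
\cite{BBT,BDLW,Lu,YWW}, and it is how the last of the three cases is handled
in~\cite{WYJ}. Descent estimates that contain a multiplier times a residual are
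familiar from sequential quadratic programming~\cite{Han}. Capped weights were
used by Lu~\cite{Lu} for $\ell_p$ regularization. The gap between stationarity
on the support and full stationarity also arises for affine-scaling
methods~\cite{TBS}, and our use of Sard's theorem follows Spingarn and
Rockafellar~\cite{SR}. Choosing a trajectory first and fitting an objective to
it is an established way to build counterexamples \cite{BP,Diao}. Examples of
failure for reweighted least squares are given in~\cite{ABH}.

Our contributions are as follows.
\begin{itemize}
\item[1.] We give a short, self-contained proof of a corrected convergence
theorem (Lemma~\ref{lem:descent} and Theorem~\ref{thm:main}). The same proof
gives the full conclusion of \cite[Theorem~4.9]{WYJ} when the weights are
capped.
\item[2.] We show that the full conclusion holds for the unchanged method, from
all feasible starting points, for almost every linear perturbation of any given
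objective (Theorem~\ref{thm:generic}).
\item[3.] We disprove \cite[Theorem~4.9]{WYJ} as stated
(Theorem~\ref{thm:counter}). In particular, ``almost every'' cannot be replaced
by ``every''.
\end{itemize}

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$ and $\|\bx\|_p^p=\sum_i|x_i|^p$. Absolute values,
inequalities and the product $\circ$ of vectors are taken componentwise. We
write $\Ical(\bx)=\{i\mid x_i\neq0\}$ and $\Acal(\bx)=[n]\setminus\Ical(\bx)$.
The subdifferential $\partial|t|$ equals $\{\sgn(t)\}$ for $t\ne0$ and $[-1,1]$
for $t=0$. The principal submatrix of the Hessian indexed by $\Ical$ is
$\nabla^2_{\Ical\Ical}f$, and an empty matrix has determinant $1$.

\section{Algorithm description}

Given $p\in(0,1)$, $r>0$ and $f\in C^2(\R^n)$, consider
\begin{equation}\label{P}\tag{$\mathscr{P}$}
\min_{\bx}\ f(\bx)\quad\text{s.t.}\quad
\bx\in\Omega:=\{\bx\in\R^n\mid\|\bx\|_p^p\le r\}.
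\end{equation}
Let $L$ be a Lipschitz constant of $\nabla f$ on the compact set $\Omega$, and
fix $c\in(0,1)$ and $\beta>L/2$. The algorithm in~\cite{WYJ} is stated for
$\beta>L/2$ and analyzed for $\beta>L$. Our positive results need only the
weaker condition, and our counterexample satisfies the stronger one.

It is convenient to write the two subproblems of IR1B as one. At
$\bx^k\in\Omega$, let $s^k=r-\|\bx^k\|_p^p$ be the residual, and define a
linearization point $\by^k$ by
\begin{equation}\label{rule1}
\epsilon^k=c\Big(\frac{s^k}{|\Acal(\bx^k)|+1}\Big)^{1/p},\qquad
y_i^k=\begin{cases}|x_i^k|,&x_i^k\neq0,\\ \epsilon^k,&x_i^k=0.\end{cases}
\end{equation}
Put $\Jcal^k=\Ical(\by^k)$, $\sigma^k=r-\|\by^k\|_p^p$, and
$w_i^k=p(y_i^k)^{p-1}$ for $i\in\Jcal^k$. The next iterate solves
\begin{equation}\label{sub}\tag{$\mathcal{P}^k$}
\begin{aligned}
\min_{\bx}\quad&\nabla f(\bx^k)^T(\bx-\bx^k)+\frac\beta2\|\bx-\bx^k\|_2^2\\
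\text{s.t.}\quad&\sum_{i\in\Jcal^k}w_i^k\big(|x_i|-|x_i^k|\big)\le\sigma^k,
\qquad x_i=0\ \ (i\notin\Jcal^k).
\end{aligned}
\end{equation}
If $s^k=0$, then $\by^k=|\bx^k|$ and this is the boundary subproblem
$(\mathcal{P}_1)$ of~\cite{WYJ}. If $s^k>0$, then $\Jcal^k=[n]$ and it is their
interior subproblem $(\mathcal{P}_2)$.

We also consider \emph{capped IR1B}, in which \eqref{rule1} is replaced by
\begin{equation}\label{rule2}
\epsilon^k=c\,(s^k/n)^{1/p},\qquad y_i^k=\max\{|x_i^k|,\epsilon^k\}.
\end{equation}
Its boundary step is that of IR1B, and its interior step is still a single
projection onto a weighted $\ell_1$ ball. Both rules satisfy
\begin{equation}\label{y}
\by^k\ge|\bx^k|,\qquad \|\by^k\|_p^p\le\|\bx^k\|_p^p+c^ps^k,
\qquad\text{and so}\quad\sigma^k\ge(1-c^p)s^k.
\end{equation}

\begin{algorithm}[htbp]
\caption{IR1B~\cite{WYJ} and capped IR1B}\label{alg}
\begin{algorithmic}[1]
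\STATE \textbf{Input:} $\bx^0\in\Omega$, $\beta>L/2$, $c\in(0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\by^k$ by \eqref{rule1} (IR1B) or by \eqref{rule2}
(capped IR1B).
\STATE Let $\bx^{k+1}$ be the solution of \eqref{sub}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the analysis of~\cite{WYJ}, the stopping tolerance is zero. If
$\bx^{k+1}=\bx^k$, we let the sequence continue as a constant, so finite
termination needs no separate treatment.

\section{Convergence analysis}

We recall the optimality conditions, check that the iteration is well defined,
and then study its cluster points.

\subsection{First-order optimality condition}

Following~\cite{WYJ}, a pair $(\bx,\lambda)$ is \emph{first-order optimal} for
\eqref{P} if either
\begin{equation}\label{opt1}
\|\bx\|_p^p=r,\quad\lambda\ge0,\quad
\nabla_if(\bx)+\lambda p|x_i|^{p-1}\sgn(x_i)=0\quad(i\in\Ical(\bx)),
\end{equation}
or
\begin{equation}\label{opt2}
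\|\bx\|_p^p<r,\qquad\nabla f(\bx)=\bm0.
\end{equation}
The same name is given in~\cite{WYJ} to Fermat's rule
$-\nabla f(\bx)\in\Ncal_\Omega(\bx)$. Here the Fr\'echet normal cone
$\Ncal_\Omega(\bx)$ consists of all $\bv$ such that $\bv^T\bh\le o(\|\bh\|_2)$
as $\bh\to\bm0$ with $\bx+\bh\in\Omega$. The next lemma is known
\cite[Theorem~2.2]{WGWL}. Its only role is to show that our results, positive
and negative, hold under either definition. A proof is included in
Appendix~\ref{app}.

\begin{lemma}\label{lem:fermat}
Condition \eqref{opt1} implies Fermat's rule. If $\|\bx\|_p^p<r$, then Fermat's
rule is equivalent to \eqref{opt2}.
\end{lemma}

\subsection{Well-posedness}

Write $\bd^k=\bx^{k+1}-\bx^k$.

\begin{lemma}\label{lem:well}
Let $\bx^k\in\Omega$. The feasible set of \eqref{sub} is convex, contains
$\bx^k$ and lies in $\Omega$. The subproblem has a unique solution. A feasible
point $\bx^{k+1}$ is this solution if and only if there are $\lambda^{k+1}\ge0$
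and $\xi_i^{k+1}\in\partial|x_i^{k+1}|$ with
\begin{subequations}\label{kkt}
\begin{align}
\nabla_if(\bx^k)+\beta d_i^k+\lambda^{k+1}w_i^k\xi_i^{k+1}&=0,
\qquad i\in\Jcal^k,\label{kkta}\\
\lambda^{k+1}\sum_{i\in\Jcal^k}w_i^k\big(|x_i^{k+1}|-|x_i^k|\big)
&=\lambda^{k+1}\sigma^k.\label{kktb}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The feasible set is closed and convex, and it contains $\bx^k$ by \eqref{y}.
For feasible $\bx$, concavity of $t^p$ and $\by^k\ge|\bx^k|$ give
\[
\|\bx\|_p^p\le\|\by^k\|_p^p+\sum_{i\in\Jcal^k}w_i^k(|x_i|-y_i^k)
\le\|\by^k\|_p^p+\sigma^k=r.
\]
The objective is strongly convex. The origin is a Slater point, since either
$\bx^k\ne\bm0$ or $\sigma^k>0$. Hence there is a unique solution, characterized
by the Karush--Kuhn--Tucker conditions \eqref{kkt}.
\end{proof}

The multiplier $\lambda^{k+1}$ is normalized as in \cite[(7a), (9a)]{WYJ}.

\subsection{Global convergence}

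The proof rests on the following inequality.

\begin{lemma}\label{lem:descent}
For IR1B and for capped IR1B,
\begin{equation}\label{descent}
f(\bx^k)-f(\bx^{k+1})\ge\Big(\beta-\frac L2\Big)\|\bd^k\|_2^2
+(1-c^p)\lambda^{k+1}s^k.
\end{equation}
Consequently $\bd^k\to\bm0$ and $\lambda^{k+1}s^k\to0$.
\end{lemma}

\begin{proof}
Multiply \eqref{kkta} by $d_i^k$ and sum. We have
$\xi_i^{k+1}d_i^k\ge|x_i^{k+1}|-|x_i^k|$, and $d_i^k=0$ for $i\notin\Jcal^k$, so
\eqref{kktb} yields
\[
-\nabla f(\bx^k)^T\bd^k\ge\beta\|\bd^k\|_2^2+\lambda^{k+1}\sigma^k.
\]
The segment from $\bx^k$ to $\bx^{k+1}$ lies in $\Omega$ by
Lemma~\ref{lem:well}. Hence
$f(\bx^{k+1})\le f(\bx^k)+\nabla f(\bx^k)^T\bd^k+\frac L2\|\bd^k\|_2^2$, and
\eqref{descent} follows from \eqref{y}. Since $f$ is bounded on $\Omega$, the
two nonnegative terms on the right of \eqref{descent} are summable.
\end{proof}

We can now take the limit.

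\begin{theorem}\label{thm:main}
Let $(\bx^*,\lambda^*)$ be a cluster point of a sequence
$\{(\bx^k,\lambda^k)\}$ generated by IR1B or by capped IR1B.
\begin{enumerate}
\item[(a)] If $\|\bx^*\|_p^p=r$, then $(\bx^*,\lambda^*)$ is first-order
optimal.
\item[(b)] If $\|\bx^*\|_p^p<r$, then $\lambda^*=0$ and $\nabla_if(\bx^*)=0$
for all $i\in\Ical(\bx^*)$. In particular, the pair is first-order optimal if
$\bx^*$ has no zero component.
\item[(c)] For capped IR1B, $(\bx^*,\lambda^*)$ is always first-order optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Take all limits along a subsequence on which
$(\bx^{k+1},\lambda^{k+1})\to(\bx^*,\lambda^*)$. By Lemma~\ref{lem:descent},
$\bx^k\to\bx^*$, $s^k\to s^*:=r-\|\bx^*\|_p^p$, and $\lambda^*s^*=0$. If
$\liminf y_i^k>0$, then $w_i^k$ is defined and bounded for large $k$, and
\eqref{kkta} gives
\begin{equation}\label{limit}
\nabla_if(\bx^*)=-\lim\lambda^{k+1}w_i^k\xi_i^{k+1}.
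\end{equation}
This applies to every $i\in\Ical(\bx^*)$, because $y_i^k\ge|x_i^k|$.

If $s^*=0$, then $\by^k\to|\bx^*|$ by \eqref{y}. For $i\in\Ical(\bx^*)$ we get
$w_i^k\xi_i^{k+1}\to p|x_i^*|^{p-1}\sgn(x_i^*)$, so \eqref{limit} gives
\eqref{opt1}. This proves (a).

If $s^*>0$, then $\lambda^*=0$ and the limit in \eqref{limit} is zero. This
proves (b). Under \eqref{rule2} we have
$y_i^k\ge\epsilon^k\to c(s^*/n)^{1/p}>0$, so \eqref{limit} applies to every
$i\in[n]$ and \eqref{opt2} holds. Together with (a), this proves (c).
\end{proof}

The multipliers are bounded, so the theorem covers every cluster point of
$\{\bx^k\}$. By compactness, it is enough to bound $\lambda^{k+1}$ along a
subsequence with $\bx^k\to\bx^*$. If $\bx^*=\bm0$, then $s^k\to r$ and
$\lambda^{k+1}\to0$. If some $x_i^*\ne0$, then \eqref{kkta} gives the bound,
since $|\xi_i^{k+1}|=1$ and $w_i^k\ge pr^{(p-1)/p}$ for large $k$.

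The corrected theorem is now proved. The next result is a supplement. It shows
that the case left open for IR1B in (b) can occur only for degenerate
objectives. Let $F(\bx)=\bx\circ\nabla f(\bx)$, so that every interior cluster
point is a zero of $F$. At a zero $\bx$ with support $\Ical$, the Jacobian
$F'(\bx)=\operatorname{Diag}(\nabla f(\bx))
+\operatorname{Diag}(\bx)\nabla^2f(\bx)$ is block triangular, and
\begin{equation}\label{det}
\det F'(\bx)=\prod_{i\in\Ical}x_i\cdot\prod_{i\notin\Ical}\nabla_if(\bx)
\cdot\det\nabla^2_{\Ical\Ical}f(\bx).
\end{equation}

\begin{theorem}\label{thm:generic}
The following hold for IR1B.
\begin{enumerate}
\item[(a)] An interior cluster point $\bx^*$ with $\det F'(\bx^*)\ne0$ has no
zero component, and is therefore first-order optimal.
\item[(b)] For each $f\in C^2(\R^n)$ there is a Lebesgue null set $E$ such
that, if $\ba\notin E$, every cluster point of IR1B applied to
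$f(\bx)+\ba^T\bx$ is first-order optimal. The set $E$ does not depend on $p$,
$r$, $c$, $\beta$ or $\bx^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The point $\bx^*$ is an isolated zero of $F$, hence an isolated cluster
point. By a standard argument, the whole sequence converges to it. Indeed,
otherwise the iterates would cross every sufficiently small annulus around
$\bx^*$ infinitely often, and since $\bd^k\to\bm0$, each such closed annulus
would contain a cluster point. Thus $s^k$, $\epsilon^k$ and $\sigma^k$ are
eventually bounded away from zero, and $\lambda^k\to0$.

Suppose that $\Acal(\bx^*)\neq\emptyset$. For each $i\in\Acal(\bx^*)$,
\eqref{kkta} and \eqref{det} give
\[
\lambda^{k+1}w_i^k|\xi_i^{k+1}|\to|\nabla_if(\bx^*)|>0.
\]
So $\lambda^{k+1}>0$ for large $k$, and $w_i^k\to\infty$. The weight of a zero
component stays bounded, so $x_i^k\ne0$ for all large $k$. Therefore
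$|\xi_i^{k+1}|=1$ for large $k$, and $\lambda^{k+1}|x_i^k|^{p-1}$ has a
positive finite limit.

Since $0<\lambda^k\to0$, there are infinitely many $k$ with
$\lambda^{k+2}\le\lambda^{k+1}$. For large such $k$, the limit just found
forces $|x_i^{k+1}|\le2|x_i^k|$ for all $i\in\Acal(\bx^*)$. Along these $k$,
\eqref{kktb} gives
\[
\sigma^k\le p\sum_{i\in\Acal(\bx^*)}|x_i^k|^p
+\sum_{i\in\Ical(\bx^*)}w_i^k|d_i^k|\longrightarrow0,
\]
a contradiction.

(b) We use two classical facts about a $C^1$ map $G:\R^n\to\R^n$: it maps null
sets to null sets, and it maps $\{\det G'=0\}$ to a null set (Sard's
theorem~\cite{Sard}). For $\Ical\subset[n]$, let $P_\Ical$ set the components
outside $\Ical$ to zero, and put
$G_\Ical(\bv)=\bv-P_\Ical\bv-\nabla f(P_\Ical\bv)$. Then
\[
E=\bigcup_{\Ical\subset[n]}
G_\Ical\big(\{\bv\mid v_1\cdots v_n\det G_\Ical'(\bv)=0\}\big)
\]
is a null set. Let $\bx$ be a zero of
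$F_{\ba}(\bx)=\bx\circ(\nabla f(\bx)+\ba)$ with support $\Ical$, and let
$\bv=\bx+\nabla f(\bx)+\ba$. Then $P_\Ical\bv=\bx$, $G_\Ical(\bv)=\ba$ and
$|\det G_\Ical'(\bv)|=|\det\nabla^2_{\Ical\Ical}f(\bx)|$. By \eqref{det} for
the perturbed objective,
\[
|\det F_{\ba}'(\bx)|=|v_1\cdots v_n\det G_\Ical'(\bv)|,
\]
which is nonzero when $\ba\notin E$. Part (a) now covers the interior cluster
points, and Theorem~\ref{thm:main}(a) covers the others.
\end{proof}

\section{A counterexample}

In this section we show that the exception in Theorem~\ref{thm:main}(b) is
real. A tiny component $t>0$ has weight $pt^{p-1}$, so it uses up all the slack
in \eqref{sub} by growing to order $t^{1-p}$, which is still tiny. Two
components can take turns doing this forever. The subproblem constraint then
stays active while the iterates remain far from the boundary of $\Omega$.

\begin{theorem}\label{thm:counter}
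Let $p,c\in(0,1)$, $n=3$, $r=3$ and $\beta=1$. There are $f\in C^\infty(\R^3)$
with $\frac14I\preceq\nabla^2f\preceq\frac34I$ everywhere, and a feasible
starting point, such that IR1B does not terminate and
\[
(\bx^k,\lambda^k)\to(\bx^*,0),\qquad\bx^*=(0,0,1),\qquad
\nabla f(\bx^*)=(-1,0,0).
\]
Here $\beta>L=3/4$ and $\|\bx^*\|_p^p=1<r$, so the only cluster point is not
first-order optimal.
\end{theorem}

We prove this by choosing the iterates first and the objective afterwards.

\subsection{The iterates}

Let $q=1-p$ and $\eta_k=2^{-k^2}$. For numbers $\theta_k\in[1,3/p]$ to be
chosen, put
\[
\bx^k=\begin{cases}
\big(\eta_{k+1}^{2/q},\ \theta_k\eta_{k-1}^q,\ 1+2^{-k}\big),
&k\text{ even},\\[3pt]
\big(\theta_k\eta_k^2,\ \eta_k,\ 1+2^{-k}\big),&k\text{ odd}.
\end{cases}
\]
These points are distinct, have positive components, and converge to $\bx^*$
uniformly in the choice of the $\theta_k$. Fix $K\ge1$ such that
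$\|\bx^k\|_p^p\le2$ for all $k\ge K$ and all such choices. Rule \eqref{rule1}
then gives $\by^k=\bx^k$ and $w_i^k=p(x_i^k)^{-q}$.

Let $j=1$ if $k$ is even and $j=2$ if $k$ is odd. By inspection,
\[
x_j^{k+1}=\theta_{k+1}(x_j^k)^q,\qquad x_i^{k+1}\le x_i^k\quad(i\ne j).
\]
So $\bx^{k+1}$ satisfies the constraint of \eqref{sub} with equality exactly
when
\begin{equation}\label{theta}
p\,\theta_{k+1}=3-R_k,\qquad
R_k:=q\|\bx^k\|_p^p+p\sum_{i\ne j}(x_i^k)^{-q}x_i^{k+1}.
\end{equation}
The number $R_k$ depends on $\theta_k$ but not on $\theta_{k+1}$, and
$0\le R_k\le\|\bx^k\|_p^p\le2$. Starting from $\theta_K=1$, we may therefore
define $\theta_{k+1}\in[1,3/p]$ recursively by \eqref{theta}. Now set
\[
\lambda^{k+1}=\frac{(x_1^k)^q}{p},\qquad
g_i^k=x_i^k-x_i^{k+1}-\Big(\frac{x_1^k}{x_i^k}\Big)^q\quad(i=1,2,3).
\]
If $\nabla f(\bx^k)=\bm g^k$, then \eqref{kkt} holds with all $\xi_i^{k+1}=1$.
By Lemma~\ref{lem:well}, IR1B then moves from $\bx^k$ to $\bx^{k+1}$, and
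\eqref{kkta} shows that its multiplier is $\lambda^{k+1}$. Note that
$\lambda^{k+1}\to0$.

\subsection{The objective}

It remains to find $f$ with these gradients. The quadratic
$f_0(\bx)=\frac14\|\bx-(2,0,1)\|_2^2$ nearly has them, the error being
\[
\bu^k:=\bm g^k-\nabla f_0(\bx^k)=
\begin{pmatrix}
x_1^k/2-x_1^{k+1}\\[2pt]
x_2^k/2-x_2^{k+1}-(x_1^k/x_2^k)^q\\[2pt]
-(x_1^k/x_3^k)^q
\end{pmatrix}.
\]
The ratio $x_1^k/x_2^k$ equals $\theta_k\eta_k$ for odd $k$ and is at most
$\eta_{k+1}$ for even $k$. Hence $\|\bu^k\|_2=O(2^{-q(k-1)^2})$, and
\begin{equation}\label{fast}
\sum_{k\ge K}2^{mk}\|\bu^k\|_2<\infty\qquad\text{for every }m\ge0.
\end{equation}
Take $\chi\in C^\infty(\R^3)$ with $\chi(\bm0)=1$ and $\chi(\bx)=0$ for
$\|\bx\|_2\ge1/4$, and let
\[
\psi_k(\bx)=\chi\big(2^k(\bx-\bx^k)\big)\,(\bu^k)^T(\bx-\bx^k).
\]
Then $\nabla\psi_k(\bx^k)=\bu^k$. For $l\ne k$ we have
$|x_3^l-x_3^k|\ge2^{-k-1}$, so $\nabla\psi_k(\bx^l)=\bm0$. The derivatives of
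$\psi_k$ of order $m$ are bounded on $\R^3$ by $C_m2^{(m-1)k}\|\bu^k\|_2$, with
$C_m$ independent of $k$. By \eqref{fast}, for any $k_0\ge K$ the series in
\[
f=f_0+\sum_{k\ge k_0}\psi_k
\]
converges uniformly together with all its derivatives. Thus $f\in C^\infty$ and
$\nabla f(\bx^k)=\bm g^k$ for all $k\ge k_0$. Choose $k_0$ so large that the
Hessian of the series has norm at most $1/4$ everywhere. Since
$\nabla^2f_0=\frac12I$, the required bounds on $\nabla^2f$ hold.

Started at $\bx^{k_0}$, IR1B generates $\{\bx^k\}_{k\ge k_0}$. Finally,
$\nabla f(\bx^*)=\lim\bm g^k=\nabla f_0(\bx^*)=(-1,0,0)$. This proves
Theorem~\ref{thm:counter}.\qed

\medskip
The example also locates the gap in~\cite{WYJ}. In Case (ii)-(a) of their
proof, the solution $\tilde\bx$ of the subproblem at $\bx^*$ is projected onto
the feasible sets of the subproblems at $\bx^k$. The second inequality in
\cite[(22)]{WYJ} relies on these projections approaching $\tilde\bx$. In our
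example $\tilde x_1>0$, whereas every feasible point of \eqref{sub} satisfies
$|x_1|\le(3/p)(x_1^k)^q\to0$.

\section{Conclusions}

One descent inequality, with the multiplier term kept, gives first-order
optimality at the boundary cluster points of IR1B and stationarity on the
support at its interior cluster points. The further claim of~\cite{WYJ}, that
the whole gradient vanishes at interior cluster points, fails even for a smooth
and strongly convex objective. It does hold for almost every linear
perturbation of the objective, and it holds for every objective once the
weights are capped as in \eqref{rule2}.

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:fermat}}\label{app}

\begin{proof}
At an interior point every small $\bh$ is admissible, so
$\Ncal_\Omega(\bx)=\{\bm0\}$. Now assume \eqref{opt1}, and let $\bh\to\bm0$
with $\bx+\bh\in\Omega$. Put
$T(\bh)=\sum_{i\in\Ical(\bx)}p|x_i|^{p-1}\sgn(x_i)h_i$. Expanding
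$\|\bx+\bh\|_p^p\le\|\bx\|_p^p$ in the nonzero components of $\bx$ gives
\[
T(\bh)+\sum_{i\in\Acal(\bx)}|h_i|^p\le o(\|\bh\|_2).
\]
Hence $T(\bh)\le o(\|\bh\|_2)$, and $|h_i|=O(\|\bh\|_2^{1/p})=o(\|\bh\|_2)$ for
$i\in\Acal(\bx)$. Therefore
\[
-\nabla f(\bx)^T\bh=\lambda T(\bh)-\sum_{i\in\Acal(\bx)}\nabla_if(\bx)h_i
\le o(\|\bh\|_2).\qedhere
\]
\end{proof}

\end{document}
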